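# A Data-Rate Theorem for Distributed Event-based State Estimation with Inconsistent Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a common bus shall estimate the state of a linear system and recover from any disagreement between their estimates. The system is jointly observable and subject to bounded noise, the bus is instantaneous and lossless, and the agents share a clock and a random seed. Recovery means that all errors are bounded in $L^m$ by a constant multiple of $1+\mu^k\bar\epsilon(0)$, where $\bar\epsilon(0)$ is the largest initial error. For estimators updated from bus data only, the infimal bit rate in fault-free operation is determined exactly. It is the larger of the plant entropy $h$ and a maximum over all splits of the agents into two groups. Whenever the second term is at least $h$, no protocol of any kind does better. For example, if the plant is unstable and one agent has no sensor, mean-square recovery with $\mu=1$ costs $h+2\log\rho(A)$ bits per step, instead of the classical $h$. Without shared randomness, no finite rate suffices once some agent cannot observe a mode of modulus above $\mu$. The rate is approached by scrambling messages with the sender's estimate and triggering resets by events.

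*Key words:* Event-based estimation, distributed estimation, data-rate theorem, inter-agent error.

## 1 Introduction

A sensor can save communication if it knows what its receivers already believe. Event-based estimators use this knowledge to decide when to transmit, and quantized estimators use it to decide what a bit means. In both cases, several nodes keep copies of one estimate. A restart, a numerical error, or a corrupted update makes the copies differ, and no single agent may be able to notice.

Trimpe (2015) exposed this problem for agents on a common bus. The differences between their estimates can be unstable even though the emulated centralized observer is stable. His remedy is to exchange and average all estimates periodically, whether or not anything has gone wrong. This leaves a basic question: *how much communication does it take to keep the estimates consistent?*

We answer this question in bits per step. We require that the $L^m$ norm of the error decays like $\mu^k$ to a bounded set, with a gain that is linear in the initial error. Let $h=\sum_\lambda\log^+|\lambda|$, summed over the eigenvalues of the plant. For a group $S$ of agents, let $h_S$ be the same sum over the modes that $S$ cannot observe, and let $\rho_S$ be their largest modulus. With $\bar S$ the remaining agents, define

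$$
R_{\rm cut}:=\max_{S,\bar S\neq\emptyset}\Big\{h_S+h_{\bar S}+m\log^+\frac{\rho_S}{\mu}\Big\},\qquad R^\star:=\max\{h,R_{\rm cut}\}. \tag{1}
$$

In the model of Section 2 (jointly observable plant, bounded noise, ideal bus, common clock), we prove the following.

- Every protocol needs rate at least $R_{\rm cut}$, *even in runs where no fault occurs*. It may be nonlinear, interactive, and randomized, and may encode information in timing (Theorem 1).
- Without shared randomness, no finite rate suffices if some agent cannot observe a mode of modulus above $\mu$ (Theorem 2).
- With a shared seed, every rate above $R^\star$ suffices. The protocol has no periodic resets and tolerates bounded disturbances of the estimators (Theorem 3).

Hence $R^\star$ is the exact limit when estimates are updated from bus data only, as in Trimpe's architecture. If $R_{\rm cut}\geq h$, which includes every case where consistency raises the rate above $h$, it is the exact limit for all protocols (Theorem 4).

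The quantity $I_S:=h-h_S-h_{\bar S}\geq0$ is the entropy of the modes that both groups observe. In terms of it,

$$
R^\star=h+\max_{S,\bar S\neq\emptyset}\Big[m\log^+\frac{\rho_S}{\mu}-I_S\Big]^+ . \tag{2}
$$

Consistency thus adds a term to the classical data rate, and overlap between the sensors reduces this term bit for bit.

### 1.1 Related work

Periodic resets are analyzed by Trimpe (2015, 2017). Muehlebach and Trimpe (2018) give sufficient matrix inequalities under which resets can be omitted. For pure estimation, these require a stable plant. These works use real-valued packets and give no lower bound on communication.

The classical data-rate theorems identify $h$ as the critical rate (Tatikonda and Mitter, 2004; Nair and Evans, 2004). There are extensions to multiple sensors (Matveev and Savkin, 2009) and to prescribed convergence rates (Liberzon and Mitra, 2018). In these results, coder and decoder start from common data. Kameneva and Nešić (2009) show that a particular quantized controller tolerates mismatched initializations. We know of no earlier result that determines the rate needed to recover from such a mismatch.

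Martins (2006) showed that finite-gain stabilization is impossible over a fixed finite alphabet. We accordingly allow extra traffic after a fault. The exponent $m\log|\lambda|$ appears in Sahai and Mitter (2006) as the reliability required of a noisy channel. Here the channel is perfect, and this exponent is added to the rate.

Several of our tools come from other fields. The rectangle property of transcripts and equality testing by random hashes are standard in communication complexity (Kushilevitz and Nisan, 1997). Entropy sums over partitions of the terminals appear in Csiszár and Narayan (2004). Local checking followed by a global reset is a classical approach to self-stabilization (Awerbuch et al., 1994). Checking a state implicitly, without transmitting it, is an idea used in the Time-Triggered Protocol (Kopetz and Grünsteidl, 1994).

### 1.2 Notation

We write $\mathbb N_N=\{1,\dots,N\}$ and $[a]^+=\max\{a,0\}$. Logarithms have base 2, and $\log^+a=\log\max\{a,1\}$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_\infty=\sup_k\|v(k)\|$, and $\|X\|_{L^m}=(\mathbb E|X|^m)^{1/m}$. The floor $\lfloor\cdot\rfloor$ acts componentwise, and $\rho(\cdot)$ is the spectral radius. For an $A$-invariant subspace $\mathcal W$, $h(\mathcal W)$ is the sum of $\log^+|\lambda|$ over the eigenvalues of $A|_{\mathcal W}$, with multiplicity.

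## 2 Preliminaries and Problem Formulation

### 2.1 Networked system

We consider $N\geq2$ agents observing

$$
x(k)=Ax(k-1)+v(k-1),\qquad y_i(k)=C_ix(k)+w_i(k),\qquad k\geq1, \tag{3}
$$

with $x(k)\in\mathbb R^n$. An input known to all agents can be subtracted and is omitted. Let $C$ and $w$ stack the $C_i$ and $w_i$.

**Assumption 1.** $(A,C)$ is observable.

Nothing is assumed about the individual pairs $(A,C_i)$, and $C_i=0$ is allowed. Let $\mathcal U_i$ be the unobservable subspace of $(A,C_i)$, and $\mathcal U_S=\bigcap_{i\in S}\mathcal U_i$. The quantities in (1) are

$$
h=h(\mathbb R^n),\qquad h_S=h(\mathcal U_S),\qquad \rho_S=\rho(A|_{\mathcal U_S}),
$$

with $\rho_S=0$ if $\mathcal U_S=\{0\}$.

### 2.2 Protocols

The agents share a clock and a random seed $\omega$, whose distribution is a design choice. Agent $i$ starts from an estimate $\hat x_i(0)$. Initial conditions and disturbances are arbitrary, but do not depend on $\omega$.

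Each time step consists of finitely many instantaneous rounds, and the traffic so far determines whether another round follows. In a round, each agent stays silent or broadcasts a binary word, which all agents receive. Agent $i$'s action is a measurable function of $\omega$, $\hat x_i(0)$, its measurements so far, and the traffic so far. So is its estimate $\hat x_i(k)$ at the end of the step.

A protocol is *bus-based* if $\hat x_i(k)$ depends only on $\omega$, $\hat x_i(0)$, and the traffic. Local measurements then serve only to decide what to send, as in Trimpe (2015).

Let $\tau(k)$ be the record of all traffic up to time $k$, including senders and times. It takes values in a countable set. Its cost is $\ell_k(\tau(k))$ bits, where the designer may choose any lengths that satisfy Kraft's inequality $\sum_t2^{-\ell_k(t)}\le1$.

A run is *nominal* if $\hat x_i(0)=x(0)$ for all $i$ and $\|v\|_\infty,\|w\|_\infty\le1$. The *rate* of a protocol is

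$$
R:=\limsup_{k\to\infty}\ \frac1k\ \sup_{\text{nominal runs}}\mathbb E\,\ell_k(\tau(k)). \tag{4}
$$

The supremum includes all $x(0)\in\mathbb R^n$, so the budget must hold along every trajectory.

### 2.3 Problem statement

Let $\epsilon_i(k)=x(k)-\hat x_i(k)$ and $\bar\epsilon(k)=\max_i\|\epsilon_i(k)\|$. Fix $m\in[1,\infty)$ and $\mu\in(0,1]$.

**Definition 1.** A protocol is *$(m,\mu)$-stable* if there is a constant $\gamma$ such that

$$
\|\bar\epsilon(k)\|_{L^m}\le\gamma\,\big(\mu^k\bar\epsilon(0)+1\big) \tag{5}
$$

for all $k$, all $x(0),\hat x_1(0),\dots,\hat x_N(0)$, and all $\|v\|_\infty,\|w\|_\infty\le1$.

A centralized Luenberger observer with poles of modulus below $\mu$ satisfies (5). We seek the least rate at which the network can give the same guarantee.

## 3 Key Ideas: Two Groups That Disagree

### 3.1 Lower bound

Suppose that two groups $S$ and $\bar S$ start from different estimates. Of the $kR$ bits sent in $k$ steps, $k(h_S+h_{\bar S})$ bits carry news that the receiving group cannot verify. Only the remaining bits can reveal the disagreement. One therefore expects some disagreement to survive with probability about $2^{-k(R-h_S-h_{\bar S})}$, while it is multiplied by $\rho_S^k$. The next proof makes this precise.

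**Theorem 1.** *Every $(m,\mu)$-stable protocol has $R\geq R_{\rm cut}$. If it is bus-based, then also $R\geq h$.*

**Proof.** Let $R<R'<\infty$ and $\mathcal T=\{t:\ell_k(t)\le kR'\}$, so that $|\mathcal T|\le2^{kR'}$. Apply Markov's inequality to (4) and (5). It gives constants $\kappa>0$ and $D\geq1$ such that, for all large $k$ and every nominal run, the event

$$
\mathcal G=\{\tau(k)\in\mathcal T,\ \bar\epsilon(k)\le D\}
$$

has probability at least $\kappa$. Fix such a $k$, a split $(S,\bar S)$, and agents $i\in S$ and $i'\in\bar S$.

*A family of runs.* Let $\alpha$ and $\beta$ be independent of each other and of $\omega$. Let them be uniform on the balls of radius $1/2$ in the strictly unstable spectral subspaces of $A|_{\mathcal U_S}$ and $A|_{\mathcal U_{\bar S}}$, respectively. Comparing volumes gives, for every $a\in\mathbb R^n$,

$$
\mathbb P(\|A^{k-1}\alpha-a\|\le D)\le\pi_S:=(2D)^n2^{-(k-1)h_S}. \tag{6}
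$$

The same holds for $\beta$ with $\pi_{\bar S}$. Set $v(0)=\alpha+\beta$, and set all other noise to zero.

Take any $\theta_1,\dots,\theta_J\in\mathcal U_S$. In *run $(j,j')$*, the plant and the agents in $\bar S$ start from $\theta_j$, while the agents in $S$ start from $\theta_{j'}$. Then

$$
x(k)=A^k\theta_j+A^{k-1}(\alpha+\beta),
$$

and the runs $(j,j)$ are nominal. The initial estimates and measurements of $S$ depend only on $(j',\beta)$. Those of $\bar S$ depend only on $(j,\alpha)$.

*Product structure.* Fix $\omega$. By induction over the rounds, $\tau(k)=t$ holds exactly when each agent, shown the successive prefixes of $t$, acts as $t$ prescribes. In run $(j,j')$, this event therefore has the form

$$
\{\alpha\in\mathcal A_j(t)\}\cap\{\beta\in\mathcal B_{j'}(t)\}.
$$

On it, $\hat x_i(k)$ is a function of $(j',\beta,t)$, and $\hat x_{i'}(k)$ is a function of $(j,\alpha,t)$. With $D'=D+\|A^{k-1}\|$, define the following probabilities for the fixed $\omega$:

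- $a_j(t)$, that $\alpha\in\mathcal A_j(t)$;
- $b_{j'}(t)$, that $\beta\in\mathcal B_{j'}(t)$ and the resulting $\hat x_i(k)$ is within $D'$ of $A^k\theta_{j'}$;
- $u_j(t)$, that $\mathcal G$ occurs and $\tau(k)=t$ in run $(j,j)$.

On the event defining $u_j(t)$, the vector $\beta$ satisfies the condition defining $b_j(t)$. Given $\beta$, the bound $\|\epsilon_i(k)\|\le D$ confines $A^{k-1}\alpha$ to a fixed ball of radius $D$. Using (6), and then the same argument for agent $i'$, we obtain

$$
u_j(t)\le\pi_S\,b_j(t),\qquad u_j(t)\le\pi_{\bar S}\,a_j(t). \tag{7}
$$

*An undetected disagreement.* Let $Q_{jj'}=\mathbb E\sum_{t\in\mathcal T}a_j(t)b_{j'}(t)$. This is the probability, in run $(j,j')$, that $\tau(k)\in\mathcal T$ and $\hat x_i(k)$ is within $D'$ of $A^k\theta_{j'}$. By (7) and the Cauchy–Schwarz inequality,

$$
\sum_{j,j'}Q_{jj'}\geq\frac{\mathbb E\sum_{t\in\mathcal T}\big(\sum_ju_j(t)\big)^2}{\pi_S\pi_{\bar S}}
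\geq\frac{\big(\mathbb E\sum_{t,j}u_j(t)\big)^2}{|\mathcal T|\,\pi_S\pi_{\bar S}}\geq J^2\phi, \tag{8}
$$

where

$$
\phi:=\kappa^2(2D)^{-2n}\,2^{(k-1)(h_S+h_{\bar S})-kR'}.
$$

Since $Q_{jj'}\le1$, we have $\phi\le1$ for all large $k$. Thus $R'\geq h_S+h_{\bar S}$, which settles the case $\rho_S\le\mu$.

Suppose $\rho_S>\mu$. Choose a unit vector $e\in\mathcal U_S$ with $\|A^ke\|\geq\rho_S^k$. Take $J\geq2/\phi$ and $\theta_j=j\Delta e$ with $\Delta>0$. The diagonal terms of (8) sum to at most $J$, so $Q_{jj'}\geq\phi/2$ for some $j\neq j'$.

In that run, $\bar\epsilon(0)=L:=|j-j'|\Delta\geq\Delta$. With probability at least $\phi/2$, we have $\|\epsilon_i(k)\|\geq L\rho_S^k-2D'$. Since (5) holds for each value of $(\alpha,\beta)$,

$$
(\phi/2)^{1/m}\,(L\rho_S^k-2D')\le\gamma(\mu^kL+1).
$$

Dividing by $L$ and letting $\Delta\to\infty$ gives

$$
(\phi/2)^{1/m}\rho_S^k\le\gamma\mu^k. \tag{9}
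$$

Letting $k\to\infty$ yields $R'\geq h_S+h_{\bar S}+m\log(\rho_S/\mu)$. As $R'>R$ was arbitrary, $R\geq R_{\rm cut}$.

*Bus-based protocols.* Consider nominal runs with $x(0)=0$, with $v(0)$ uniform on the unit ball of the strictly unstable subspace of $A$, and with no other noise. For each $\omega$, the estimate $\hat x_1(k)$ takes at most $|\mathcal T|$ values on $\mathcal G$. The volume bound gives $\kappa\le2^{kR'}D^n2^{-(k-1)h}$, and hence $R\geq h$. ∎

**Remark 1.** The theorem also bounds the frequency of events. Suppose each agent has one slot per step for a $b$-bit packet, and the expected fraction of slots used in nominal runs is at most $f\le1/2$. Assign length $b+\log(1/f)$ to a used slot and $\log(1/(1-f))$ to an empty one. Theorem 1 then gives $N(H_2(f)+fb)\geq R_{\rm cut}$, where $H_2$ is the binary entropy.

### 3.2 Necessity of shared randomness

**Theorem 2.** *Suppose $\rho_{\{i\}}>\mu$ for some agent $i$. If the agents are deterministic, or use only independent private seeds, then no $(m,\mu)$-stable protocol has finite rate.*

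**Proof.** Assume a finite rate and repeat the construction above with $S=\{i\}$. Instead of fixing $\omega$, adjoin the seeds of $\bar S$ to $\alpha$ and the seed of $S$ to $\beta$. Then $a_j$ and $b_j$ are deterministic points of $[0,1]^{\mathcal T}$, and $Q_{jj}\geq\kappa$.

For $J$ large enough in terms of $|\mathcal T|$ and $\kappa$, two indices $j\neq j'$ satisfy $\sum_{t\in\mathcal T}|b_j(t)-b_{j'}(t)|\le\kappa/2$. Hence $Q_{jj'}\geq\kappa/2$. Thus (9) holds with $\kappa$ in place of $\phi$, which is impossible for large $k$. ∎

## 4 Distributed Event-based State Estimation at the Minimal Rate

A checksum appended to $h$ bits of data would ignore the overlap $I_S$ in (2). To exploit the overlap, we let the data serve as the checksum. Each sender scrambles its message with a pad derived from its own estimate. A receiver with a different estimate decodes a uniformly random value, which is likely to contradict its sensors.

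The agents communicate every $K\geq n$ steps. Below, $c,c_0,c_1$ denote constants independent of $K$, while $\Gamma$ may depend on all design parameters. None depends on the signals, and $c$ and $\Gamma$ may change between lines.

### 4.1 Coordinates and local reconstruction

Let $\mathcal E_r$ be the real spectral subspace of $A$ for the eigenvalues of modulus $r$. Every invariant subspace satisfies $\mathcal W=\bigoplus_r(\mathcal W\cap\mathcal E_r)$, so $h(\mathcal W)=\sum_r\dim(\mathcal W\cap\mathcal E_r)\log^+r$. The dimension formula for sums of subspaces then gives

$$
h(\mathcal W)+h(\mathcal W')\le h(\mathcal W\cap\mathcal W')+h. \tag{10}
$$

By Assumption 1, the chain $\mathbb R^n\supseteq\mathcal U_{\{1\}}\supseteq\mathcal U_{\{1,2\}}\supseteq\cdots$ ends in $\{0\}$. In each $\mathcal E_r$, choose a basis adapted to this chain, and use the union of these bases as coordinates. Each coordinate $x^l$ then has a modulus $r_l$ and an *owner* in $\mathbb N_N$, such that $\mathcal U_{\{1,\dots,j\}}$ is the set on which all coordinates owned by $1,\dots,j$ vanish.

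We order the coordinates by owner, and scale the basis so that nominal noise still satisfies $\|v\|_\infty\le1$. Norms now refer to these coordinates, in which the $\mathcal E_r$ are orthogonal. This changes only constants.

Write $x^{[j]}$ for the coordinates owned by $j$, and $x^{[<j]}$ for the earlier ones. Let $P_j$ be the orthogonal projection with kernel $\mathcal U_j$. If $P_jx=0$ and $x^{[<j]}=0$, then $x^{[j]}=0$. Hence there are matrices $G_j,H_j$ with

$$
x^{[j]}=G_jP_jx+H_jx^{[<j]}\quad\text{for all }x. \tag{11}
$$

Each agent predicts

$$
\hat x_i(k|k-1)=A\hat x_i(k-1)+d_i(k), \tag{12}
$$

and keeps this value as $\hat x_i(k)$ unless $k$ is a multiple of $K$. Following Trimpe (2015), $d_i$ models faults of the estimator and is not part of the implementation. It is zero in (4) and (5).

Now let $k$ be a multiple of $K$. Let $\nu$ be the largest norm of $v,w,d_1,\dots,d_N$ in the *period* of $K$ steps ending at $k$. With $\mathcal O_i$ its observability matrix, agent $i$ computes

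$$
\zeta_i=P_iA^{n-1}\mathcal O_i^\dagger\,\big(y_i(k-n+1),\dots,y_i(k)\big).
$$

Without noise, $\zeta_i=P_ix(k)$, because $\mathcal U_i$ is invariant. Define $z_*\in\mathbb Z^n$ recursively by

$$
z_*^{[j]}=\lfloor G_j\zeta_j+H_jz_*^{[<j]}\rfloor.
$$

Linearity, and induction over $j$ using (11), give

$$
\|\zeta_i-P_ix(k)\|\le c_0\nu,\qquad\|z_*-x(k)\|\le c_1(1+\nu). \tag{13}
$$

The aim of communication is that all agents obtain $z_*$.

### 4.2 Exchange over the bus

Let $p_i=\lfloor\hat x_i(k|k-1)\rfloor$. An *exchange* has integer half-widths $W_l$, moduli $M_l=2W_l+1$, and a pad $\xi_i^l$ for each agent and coordinate. For $j=1,\dots,N$:

1. Agent $j$ computes $\tilde z=\lfloor G_j\zeta_j+H_jz_j^{[<j]}\rfloor$. For each coordinate $l$ it owns, it broadcasts $\sigma^l=\tilde z^l+\xi_j^l \bmod M_l$.
2. Every agent $i$, including $j$, sets $z_i^l$ to the unique integer with $z_i^l\equiv\sigma^l-\xi_i^l \pmod{M_l}$ in its *window* $|z_i^l-p_i^l|\le W_l$.

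Agent $j$ *overflows* if $z_j^{[j]}\neq\tilde z$. Two properties follow by induction over $j$.

- **(E1)** If all agents use the same pads and $z_*$ lies in all windows, then nobody overflows and all $z_i$ equal $z_*$.
- **(E2)** If nobody overflows and all $z_i$ are equal, then they equal $z_*$.

### 4.3 Event trigger

Given a target rate $R>R^\star$, choose $R'\in(R^\star,R)$ and set $\eta=(R'-R^\star)/(2Nn)$. The *regular exchange* uses

$$
W_l=\big\lceil(2^\eta\max\{1,r_l\})^K\big\rceil .
$$

For large $K$, we have $\prod_{l=1}^nM_l\le5^n2^{K(h+n\eta)}\le2^{KR'}$. We can therefore choose an integer $M_0\geq1$ with

$$
2^{KR'}\le M:=\prod_{l=0}^nM_l\le2^{KR'+1}. \tag{14}
$$

For each period and each $l=0,\dots,n$, the seed supplies a fresh table $(\Xi_l(p))_{p\in\mathbb Z^n}$ of independent uniform residues modulo $M_l$. The pads are $\xi_i^l=\Xi_l(p_i)$.

Before the exchange, agent 1 broadcasts $\xi_1^0$, and each agent forms $\chi_i=\xi_1^0-\xi_i^0\bmod M_0$. After the exchange, each agent sends one bit according to

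$$
\text{request a reset}\iff\chi_i\neq0\ \text{ or }\ \|\zeta_i-P_iz_i\|>\delta:=c_0+2c_1. \tag{15}
$$

If nobody requests a reset, then $\hat x_i(k)=z_i$. All this takes at most $KR'+n+N+2$ bits, which is at most $KR$ for large $K$.

### 4.4 Event-based reset

A reset proceeds in stages $s=1,2,\dots$. Stage $s$ is an exchange with zero pads and $W_l=2^s$, with windows again centered at the $p_i$. Agent 1 then broadcasts an $(s_0+s)$-bit hash of $z_1$, read from a fresh uniform table, where $s_0\geq1$ is a design parameter.

Each agent answers with one bit. It objects if it overflowed or if its own hash of $z_i$ differs. At the first stage without objection, the agents set $\hat x_i(k)=z_i$. The reset *succeeds* if all these estimates equal $z_*$.

> **Algorithm 1.** Agent $i$ at step $k$.
>
> 1. Store $y_i(k)$ and predict by (12).
> 2. If $k$ is not a multiple of $K$, keep the prediction and stop.
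> 3. Perform the regular exchange and evaluate (15).
> 4. If any agent requests it, perform a reset.
> 5. Set $\hat x_i(k)=z_i$.

The protocol is bus-based. Speakers and word lengths are determined by the preceding bits, so the number of transmitted bits is an admissible $\ell_k$.

**Lemma 1.** *Let $\bar\epsilon^-=\max_i\|x(k)-\hat x_i(k|k-1)\|$. A reset ends at a stage with $2^s\le2(\bar\epsilon^-+1+c_1(1+\nu))$. Given all earlier tables, it fails with probability at most $2^{-s_0}$. Even when it fails,*

$$
\bar\epsilon(k)\le3\sqrt n\,\|A^K\|\,\bar\epsilon(k-K)+\Gamma(1+\nu).
$$

**Proof.** Once $2^s\geq\bar\epsilon^-+1+c_1(1+\nu)$, the point $z_*$ lies in all windows by (13), and nobody objects by (E1).

By (E2), a failure at stage $s$ requires $z_i\neq z_1$ for some $i$. The hash of the first such agent matches with probability $2^{-s_0-s}$. Summing over $s$ gives $2^{-s_0}$.

Finally, $z_i$ lies in its window, so $\bar\epsilon(k)\le\bar\epsilon^-+\sqrt n(1+2^s)$. Combine this with the bound on $2^s$ and with $\bar\epsilon^-\le\|A^K\|\bar\epsilon(k-K)+\Gamma\nu$. ∎

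### 4.5 Inter-agent differences

Partition the agents into groups with equal $p_i$, and call the partition $\mathcal P$. There may be up to $N$ groups, whereas (1) involves only splits into two. The next lemma shows that, at rates above $h$, additional groups do not make detection harder.

**Lemma 2.** *Suppose $\mathcal P$ has $g\geq2$ groups, and let $B$ be any of them. Given the tables of earlier periods, the probability that nobody requests a reset is at most*

$$
c\,2^{-K(R'-h_B-h_{\bar B}-Nn\eta)}.
$$

**Proof.** The conditioning fixes all $p_i$ and $\zeta_i$. Members of a group $S$ have the same pads and windows, so they decode the same pair $(\chi_S,z_S)$.

Reveal the tables in the order $l=0,1,\dots,n$. Given the preceding tables and the sender's entry of $\Xi_l$, the $l$-th broadcast symbol is fixed. The other $g-1$ groups read distinct entries of $\Xi_l$. Their decoded values are therefore independent and uniform on $M_l$ possibilities. Hence any prescribed family $(\chi_S,z_S)_{S\in\mathcal P}$ occurs with probability at most $M^{-(g-1)}$.

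Next we count the values that group $S$ accepts. They have $\chi_S=0$. The difference $u$ of two accepted vectors is an integer vector with $|u^l|\le2W_l$ and $\|P_iu\|\le2\delta$ for all $i\in S$. So $u$ lies within distance $c$ of $\mathcal U_S$, and its $\mathcal E_r$-component lies within $c$ of $\mathcal U_S\cap\mathcal E_r$.

Let $W$ be the half-width for modulus $r$. The unit cubes around all such components fit in the product of a ball of radius $cW$ in $\mathcal U_S\cap\mathcal E_r$ and a ball of radius $c$ in its orthogonal complement within $\mathcal E_r$. By volume, there are at most $cW^{\dim(\mathcal U_S\cap\mathcal E_r)}$ of them. Multiplying over $r$, group $S$ accepts at most $c\,2^{K(h_S+n\eta)}$ values.

By (14), the probability that all groups accept is at most $c\,2^{KE}$, where

$$
E=\sum_{S\in\mathcal P}h_S+Nn\eta-(g-1)R'.
$$

Applying (10) $g-2$ times gives $\sum_{S\neq B}h_S\le h_{\bar B}+(g-2)h$. The claim follows because $h\le R'$. ∎

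If a disagreement goes undetected, each group's error ends up close to its unobservable subspace. This limits how much the error can have grown.

**Lemma 3.** *For every invariant subspace $\mathcal W$ and every $K\geq n$, there is $\Gamma$ such that*

$$
\|A^Ke\|\le\|A^K|_{\mathcal W}\|\,\|e\|+\Gamma\operatorname{dist}(A^Ke,\mathcal W)\quad\text{for all }e.
$$

**Proof.** Since $A^K$ annihilates $\mathcal E_0$, we may assume $e\in\mathcal E_0^\perp$. Split $e=a+a'$ orthogonally within $\mathcal E_0^\perp$, with $a\in\mathcal W':=\mathcal W\cap\mathcal E_0^\perp$ and $a'\perp\mathcal W'$.

The map $A$ is bijective on both $\mathcal E_0^\perp$ and $\mathcal W'$. Hence $\operatorname{dist}(A^Ke,\mathcal W)=\operatorname{dist}(A^Ka',\mathcal W)$ vanishes only for $a'=0$. It is thus a norm of $a'$, and it bounds $\|A^Ka'\|$ up to a constant. Finally, $\|A^Ka\|\le\|A^K|_{\mathcal W}\|\,\|e\|$. ∎

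### 4.6 Stability and rate

Call a period *calm* if, throughout it, $\|v\|,\|w\|\le1$ and all $d_i$ vanish.

**Theorem 3.** *Let Assumption 1 hold, and let $R>R^\star$. Then $K$ and $s_0$ can be chosen so that Algorithm 1 has the following properties.*

*(a) For all initial conditions, and all $v,w,d_i$ that are bounded by some $\bar\nu$ and do not depend on the seed,*

$$
\|\bar\epsilon(k)\|_{L^m}\le\Gamma\,\big(\mu^k\bar\epsilon(0)+1+\bar\nu\big).
$$

*(b) In a nominal run, no reset occurs, and at most $kR$ bits are sent up to time $k$.*

*(c) In the setting of (a), let $f$ be the upper density of periods that are not calm. Then*

$$
\limsup_{k\to\infty}\frac1k\,\mathbb E\,\ell_k(\tau(k))\le R+\Gamma'\sqrt f,
$$

*where $\Gamma'$ depends only on the design and on $\bar\nu$.*

**Proof.** (a) Consider one period, and condition on the tables of earlier periods. Put $\Lambda_S=\|A^K|_{\mathcal U_S}\|$. The Jordan form gives $\Lambda_S\le cK^n\rho_S^K$.

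Suppose nobody requests a reset, and let $i\in S\in\mathcal P$. Since $z_i$ lies in its window,

$$
\|\epsilon_i(k)-A^K\epsilon_i(k-K)\|\le\Gamma(1+\nu).
$$

All members of $S$ have accepted the same vector $z_i$. By (13) and (15), $\operatorname{dist}(\epsilon_i(k),\mathcal U_S)\le\Gamma(1+\nu)$. Lemma 3 now yields

$$
\|\epsilon_i(k)\|\le\Lambda_S\|\epsilon_i(k-K)\|+\Gamma(1+\nu).
$$

Let $B\in\mathcal P$ maximize $\Lambda_B$. Together with (13) and Lemma 1, we obtain in every case

$$
\bar\epsilon(k)\le\Lambda\,\bar\epsilon(k-K)+\Gamma(1+\nu),
\qquad
\Lambda=\begin{cases}\Lambda_B&\text{if there is no reset,}\\ 0&\text{if a reset succeeds,}\\ 3\sqrt n\,\|A^K\|&\text{if a reset fails.}\end{cases}
$$

If there is only one group, then $\Lambda_B=0$ by Assumption 1. Otherwise, (1) gives $\rho_B^m\,2^{h_B+h_{\bar B}}\le\mu^m2^{R^\star}$. By Lemma 2 and $R'-R^\star=2Nn\eta$,

$$
\mathbb P(\text{no reset})\,\Lambda_B^m\le cK^{nm}\,2^{-KNn\eta}\,\mu^{mK}.
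$$

Choose $K$ so large that this is at most $\frac12(\mu^K/2)^m$ for all of the finitely many partitions. Then choose $s_0$ so that $2^{-s_0}(3\sqrt n\|A^K\|)^m$ obeys the same bound. The conditional expectation of $\Lambda^m$ is now at most $(\mu^K/2)^m$, and Minkowski's inequality gives

$$
\|\bar\epsilon(k)\|_{L^m}\le\tfrac12\mu^K\|\bar\epsilon(k-K)\|_{L^m}+\Gamma(1+\bar\nu). \tag{16}
$$

Iterating proves (a) at multiples of $K$. The intermediate steps follow from (12), with a larger $\Gamma$.

(b) Call the network *consistent* if all estimates are equal and $\bar\epsilon\le2c_1$. Consider a calm period that starts consistent. Then all $p_i$ agree, and so do all pads.

The $l$-th coordinate of the prediction error is at most $cK^{n+1}\max\{1,r_l\}^K$ in magnitude. For large $K$, the factor $2^{\eta K}$ in $W_l$ therefore places $z_*$ in the window. By (E1), all agents decode $z_*$. By (13), nobody requests a reset, and the period ends consistent.

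A nominal run starts consistent and has only calm periods. This proves (b).

(c) Suppose $n_q$ of the first $q$ periods are not calm. A successful reset in a calm period leaves the network consistent. By the proof of (b), each maximal stretch of calm periods thus contains at most one successful reset. Hence there are at most $2n_q+1$ successful resets. Each reset succeeds with conditional probability at least $1/2$, so the expected number of resets is at most $4n_q+2$.

A reset with $s$ stages costs at most $\Gamma s^2$ bits. By Lemma 1, the square of this cost is at most $\Gamma(1+\bar\nu+\bar\epsilon(k-K))$. By (16), the expected sum of squared costs over $q$ periods is at most $\Gamma(q(1+\bar\nu)+\bar\epsilon(0))$. The Cauchy–Schwarz inequality bounds the expected total cost of resets by

$$
\big((4n_q+2)\,\Gamma\,(q(1+\bar\nu)+\bar\epsilon(0))\big)^{1/2}.
$$

Divide by $qK$ and let $q\to\infty$. ∎

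Parts (a) and (b) match the lower bound, which gives the main result.

**Theorem 4.** *Under Assumption 1 and with a shared seed, the infimum of the rates of bus-based $(m,\mu)$-stable protocols is $R^\star$. If $R_{\rm cut}\geq h$, then $R^\star$ is also the infimum over all $(m,\mu)$-stable protocols.*

**Proof.** Theorem 1 gives both lower bounds. By Theorem 3, every rate above $R^\star$ is met by a bus-based $(m,\mu)$-stable protocol. ∎

## 5 Illustrative Examples

All three examples satisfy $R_{\rm cut}\geq h$, so the stated rates are optimal among all protocols.

### 5.1 Remote estimation

Suppose one agent has no sensor, like the estimator agents of Trimpe (2017). Taking this agent as $S$ gives $I_S=0$ and $\rho_S=\rho(A)$. Therefore

$$
R^\star=\sum_\lambda\log^+|\lambda|+m\log^+\frac{\rho(A)}{\mu}.
$$

For an unstable scalar plant with $m=2$ and $\mu=1$, this is $3\log|\lambda|$. Keeping the copies of the estimate consistent costs twice as much as conveying the state.

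### 5.2 Overlapping sensors

Let $A=\lambda I_n$ with $\lambda>1$ and $n\geq3$, and take $m=2$ and $\mu=1$. The classical rate is $h=n\log\lambda$. Formula (2) gives the following values.

| Sensor arrangement | Smallest $I_S$ | $R^\star$ |
|---|---|---|
| Each of $n$ agents measures its own state | $0$ | $(n+2)\log\lambda$ |
| States are the edges of a path, each measured by its two end agents | $\log\lambda$ | $(n+1)\log\lambda$ |
| States are the edges of a ring, each measured by its two end agents | $2\log\lambda$ | $n\log\lambda$ |

On the ring, no agent can estimate the state alone, yet recovery needs no rate beyond $h$.

### 5.3 Stable and marginally stable plants

If $\rho(A)\le1$, then $h=0$, and the classical theory permits arbitrarily small rates. Here

$$
R^\star=m\log^+\frac{\max_i\rho_{\{i\}}}{\mu}.
$$

If some agent cannot observe an integrator, recovery with decay factor $\mu$ costs $m\log(1/\mu)$ bits per step, whatever the state dimension and the number of agents.

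## 6 Concluding Remarks

Under the recovery requirement (5), some standing traffic is unavoidable whenever an agent cannot observe a mode of modulus above $\mu$. This traffic need not be a periodic exchange of full estimates. With a shared seed, the excess over the classical data rate is given by (2), and it depends only on the dominant hidden modes and the overlap of the sensors.

The results have limits. When $R_{\rm cut}<h$, estimators that also fuse local measurements have an optimal rate in $[R_{\rm cut},h]$, which we have not determined. The lower bounds use large initial errors and the linear gain in (5), so they do not cover nonlinear gains or faults of a known bounded size. The clock and seed are assumed reliable, a reset must fit within one step, and faults enter only through the initial estimates and the $d_i$. Finally, the bounds concern estimation. In closed loop, the plant is a second channel between the agents and may reveal a disagreement at lower cost.

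## References

B. Awerbuch, B. Patt-Shamir, G. Varghese, and S. Dolev. Self-stabilization by local checking and global reset. In *Workshop on Distributed Algorithms*, 1994.

I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Information Theory*, 50(12), 2004.

T. Kameneva and D. Nešić. Robustness of quantized control systems with mismatch between coder/decoder initializations. *Automatica*, 45, 2009.

H. Kopetz and G. Grünsteidl. TTP: A protocol for fault-tolerant real-time systems. *Computer*, 27(1), 1994.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

D. Liberzon and S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Automatic Control*, 63(10), 2018.

N. C. Martins. Finite gain $l_p$ stabilization requires analog control. *Systems & Control Letters*, 55, 2006.

A. S. Matveev and A. V. Savkin. *Estimation and Control over Communication Networks*. Birkhäuser, 2009.

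M. Muehlebach and S. Trimpe. Distributed event-based state estimation for networked systems: An LMI approach. *IEEE Trans. Automatic Control*, 63(1), 2018. arXiv:1707.01659.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control and Optimization*, 43(2), 2004.

A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Information Theory*, 52(8), 2006.

S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 49(7), 2004.

S. Trimpe. Distributed event-based state estimation. Technical report, 2015. arXiv:1511.05223.

S. Trimpe. Event-based state estimation: An emulation-based approach. *IET Control Theory & Applications*, 2017. arXiv:1703.08342.
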